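\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}
\usepackage{url}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\E}{\mathop{\bf E{}}\nolimits}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{The Exact Collateral for Replicating Payoffs\\ Without Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which payoffs a smart contract can replicate without an oracle when each party must be protected against all of the others. The contract is any protocol that can hold the underlying assets, payoffs may depend on the path of several prices over $T$ dates, and parties may hedge in a frictionless external market. In this model, a zero-sum agreement can be replicated if, and only if, each party's payoff plus its collateral is monotonic over martingale models. Every payoff therefore has a least collateral, possibly infinite, and we give a formula for it under a mild smoothness condition. The seller needs one unit of the underlying for an Asian call and $T$ units for a lookback call, while no finite amount suffices for a cash-or-nothing call. We also find, up to one copy of the contract's reserves, the bonds needed to pay passive token holders when only one price reporter is honest. For payoffs in $[0,1]$ that are 1-Lipschitz in the capped price path, an explicit contract with a surplus of $\eps$ uses bonds holding $T(1-\eps^{1/T}) \le \log(1/\eps)$ units of each risky asset. For the capped lookback, no contract uses fewer.
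\end{abstract}

\section*{Introduction}
Most derivatives on a blockchain are settled by an oracle, an outside service that tells the contract the price. Whoever controls the oracle controls the money. Constant function market makers (CFMMs) suggest that this dependence can be avoided. A CFMM never observes the market price, and yet its reserves follow that price, because it holds the assets themselves and lets informed parties trade them. It is natural to ask how far this idea goes: which payoffs can \emph{any} contract deliver without an oracle, and how much collateral does it take?

\paragraph{Previous work.}
Angeris, Evans, and Chitra~\cite{rmms} showed that the portfolio values of CFMMs are exactly the concave, nonnegative, nondecreasing, 1-homogeneous functions of the prices. In~\cite{monotonic}, the starting point of this paper, they obtained monotonic payoffs of one price by selling a token on the num\'eraire reserve alone. Other designs lend out liquidity provider shares~\cite{portfolios, panoptic} or use physically settled options~\cite{bichuch}. The openOracle proposal~\cite{openoracle} has reporters back their quotes with orders that anyone may fill, while~\cite{muller, dai} study the manipulation of settlement prices. These works concern particular classes of mechanisms. We know of no earlier characterization that covers all contracts and path-dependent payoffs.

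\paragraph{Comparisons and this work.}
If arbitrageurs could be trusted to keep a pool at the market price, the pool would itself be an oracle. Without that trust, the token of~\cite{monotonic} does not protect its seller, since its holder can move the pool before redeeming. We therefore require that every party have a strategy which secures its payoff whatever the others do. We assume finitely many dates, a contract that can hold the underlying assets, and a frictionless external market in which parties can hedge.

Our main result is that, for zero-sum agreements, a form of monotonicity is both necessary and sufficient. This holds for any number of parties, assets, and dates, with no regularity assumption on the payoffs. For a single date, the condition is that of~\cite{rmms} with concavity removed. In general, it says that the value of each party's payoff, together with its collateral, is nondecreasing in the martingale used to price it. It follows that each party has a least collateral, which depends only on its own payoff. For locally Lipschitz payoffs that are continuously differentiable off a closed null set, we compute it: price the delta at each date in the least favorable model, add over the dates, and take the worst path.

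\paragraph{Replicating payoffs with tokens.}
One aim of~\cite{monotonic} is a token whose holder need not do anything. We show how to pay such holders using bonded price reporters, of whom only one must be honest, and we determine the bond up to one copy of the reserves being divided. The contract never learns which reporter is honest. It trades the reporters against each other and uses the proceeds to pay the holders according to all of the reports at once. Our general contracts come from linear programming and compactness, and need not be efficient. For Asian calls and for bounded Lipschitz payoffs of capped prices, we give simple explicit ones.

\paragraph{Related ideas.}
Guarantees against all other parties are classical in fair division~\cite{steinhaus, moulin}, and Bebchuk~\cite{bebchuk} used options to divide a firm of unknown value among ranked creditors. With two parties and one date, our characterization is essentially the minimax representation of Akian, Gaubert, and Hochart~\cite[Thm.~3.10]{akian}, read as a statement about contracts. The new content lies in the cases of many parties, many dates, and passive holders. The proofs combine the revelation principle~\cite{myerson} and an indistinguishability argument in the style of~\cite{flm} with the finite-support martingale duality of model-free finance~\cite{beiglbock}. Ideas borrowed for particular examples are credited where they are used.

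\paragraph{Summary.}
We set up the model and prove the general results in~\S\ref{sec:replicating}. In~\S\ref{sec:examples} we apply them to standard derivatives and find a sharp trade-off between bonds and accuracy. In~\S\ref{sec:discussion} we discuss incentives and the role of the assumptions.

\section{Replicating payoffs}\label{sec:replicating}
There is a num\'eraire, called asset $0$, and there are $n$ risky assets. A \emph{path} is a sequence $p = (p_1, \dots, p_T)$ of prices $p_t \in \reals_{++}^n$. We write $\bar p_t = (1, p_t)$, so that a bundle $x \in \reals^{n+1}$ is worth $\bar p_t \cdot x$ at date $t$. A \emph{payoff} is any real function of the path, measured in num\'eraire at date $T$. Inequalities between vectors are coordinatewise, and $a_+ = \max\{a, 0\}$.

\paragraph{Manipulating a pool.}
The following example motivates the definitions. In~\cite{monotonic}, a pool holds $r_0(p)$ of the num\'eraire and $r_1(p)$ of one risky asset at price $p \in [\alpha, \beta]$, where $r_0$ is the desired payoff and $r_1(\beta) = 0$. Burning the token pays the num\'eraire reserve to its holder and the rest to the liquidity provider. Suppose that $\beta$ is finite and the token is written on the whole pool. The holder can buy the entire risky reserve for $r_0(\beta) - r_0(p)$ and at once burn the token for $r_0(\beta)$. She ends up with both reserves, and the liquidity provider with nothing. The token is worth at least $r_0(p)$, as claimed in~\cite{monotonic}, but its seller has no matching guarantee.

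\paragraph{Contracts.}
There are $k \ge 2$ \emph{agents}, who observe prices and send messages, and $m \ge 0$ \emph{holders}, who do nothing. Agent $i$ posts collateral $b_i \in \reals_+^{n+1}$, and the contract may also hold reserves $R \in \reals_+^{n+1}$. A \emph{contract} is any rule that accepts finitely many messages from the agents at each date and, after date $T$, maps the transcript to an allocation in
\[
\cA = \Big\{(x, y) \;\Big|\; x_i \ge -b_i,\;\; y_\ell \ge 0,\;\; \sum_{i=1}^k x_i + \sum_{\ell=1}^m y_\ell \le R\Big\}.
\]
Here $x_i$ is the net bundle paid to agent $i$ and $y_\ell$ is the bundle paid to holder $\ell$. The set $\cA$ is a nonempty compact polyhedron. The form and order of the messages are arbitrary, but the contract does not see the prices.

\paragraph{Replication.}
A \emph{strategy} for an agent chooses her messages using the prices and the transcript she has seen so far. At the end of each date $t < T$, it also chooses a position $h_t \in \reals^n$ to hold in the external market until the next date. The contract \emph{replicates} the payoffs $f_1, \dots, f_k$ for the agents and $g_1, \dots, g_m$ for the holders if every agent $i$ has a strategy for which
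\begin{equation}\label{eq:guarantee}
\bar p_T \cdot x_i + \sum_{t=1}^{T-1} h_t \cdot (p_{t+1} - p_t) \ge f_i(p),
\qquad \bar p_T \cdot y_\ell \ge g_\ell(p), \quad \ell = 1, \dots, m,
\end{equation}
for every path $p$ and whatever the other agents send. We call an agent who follows this strategy \emph{honest}. Thus an honest agent always receives her payoff, and one honest agent is enough to protect every holder.

Contracts that move assets before date $T$, such as CFMMs, fit this description. An agent who receives an asset early and sells it is in the same position as one who receives it at date $T$ and is short in the meantime. For such a contract, $x_i$ is the net total of all transfers, and $b_i$ is a bound on the agent's net payments.

\paragraph{Direct contracts.}
It is enough to consider contracts that ask each agent for the price. Call a list $\omega = (p^1, \dots, p^k)$ of paths a \emph{profile}. The payoffs can be replicated if, and only if, there are allocations $(x(\omega), y(\omega)) \in \cA$ and positions $h^i_t(\omega)$, the latter depending only on the first $t$ dates of $\omega$, such that
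\begin{equation}\label{eq:direct}
\bar p^i_T \cdot x_i(\omega) + \sum_{t=1}^{T-1} h^i_t(\omega) \cdot (p^i_{t+1} - p^i_t) \ge f_i(p^i),
\qquad \bar p^i_T \cdot y_\ell(\omega) \ge g_\ell(p^i),
\end{equation}
for all $\omega$, $i$, and $\ell$.

To see this, take a replicating contract and let each agent $i$ play her honest strategy as though the path were $p^i$. For each $i$, the resulting transcript could also arise when the true path is $p^i$ and all of the other agents lie. So~\eqref{eq:guarantee} gives~\eqref{eq:direct}. Conversely, given a solution of~\eqref{eq:direct}, let the contract collect one report per agent per date, replace missing reports by a default, and pay $(x(\omega), y(\omega))$. Reporting the truth and holding $h_t^i(\omega)$ then secures~\eqref{eq:guarantee}.

\subsection{Models and duality}
A \emph{space} will mean a finite probability space, all of whose outcomes have positive probability, with a filtration $\cF_1 \subseteq \dots \subseteq \cF_T$ in which $\cF_T$ contains every subset. A \emph{model} is a martingale $Z = (Z_1, \dots, Z_T)$ on a space, with values in $\reals_{++}^{n+1}$. Its \emph{price path} is
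\[
P(Z)_t = (Z_{t,1}, \dots, Z_{t,n})/Z_{t,0},
\]
which is a martingale under the measure with density proportional to $Z_{T,0}$. For a payoff $f$, we write
\[
\hat f(Z) = Z_{T,0}\, f(P(Z))
\]
for its perspective transform, and call $\E \hat f(Z)$ its \emph{value} in the model. Models that appear together are always defined on a common space. Note that $Z_T \le Y_T$ implies $Z_t \le Y_t$ for all $t$, in which case we write $Z \le Y$.

\paragraph{Duality theorem.}
\emph{The payoffs $f_1, \dots, f_k$ and $g_1, \dots, g_m$ can be replicated if, and only if,
\begin{equation}\label{eq:dual}
\sum_i \E \hat f_i(Z^i) + \sum_{\ell, i} \E\big[\lambda_{\ell i}\, \hat g_\ell(Z^i)\big] \le R \cdot \E Y_T + \sum_i b_i \cdot \E[Y_T - Z^i_T]
\end{equation}
for all models $Z^1, \dots, Z^k \le Y$ and all random weights $\lambda_{\ell i} \ge 0$ that satisfy $\sum_i \lambda_{\ell i} Z^i_T \le Y_T$ for every $\ell$.}

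\paragraph{Necessity.}
Apply~\eqref{eq:direct} to the random profile $(P(Z^1), \dots, P(Z^k))$. Multiply the first inequality by $Z^i_{T,0}$ and the second by $\lambda_{\ell i} Z^i_{T,0}$, then add and take expectations. The hedging terms vanish, because $h^i_t$ is $\cF_t$-measurable and $P(Z^i)$ is a martingale under the measure weighted by $Z^i_{T,0}$. The left side of~\eqref{eq:dual} is therefore at most the expectation of
\[
\sum_i Z^i_T \cdot x_i + \sum_\ell \Big(\sum_i \lambda_{\ell i} Z^i_T\Big) \cdot y_\ell
\le Y_T \cdot \Big(\sum_i (x_i + b_i) + \sum_\ell y_\ell\Big) - \sum_i Z^i_T \cdot b_i,
\]
where we used $x_i + b_i \ge 0$ and $y_\ell \ge 0$. Since $\sum_i x_i + \sum_\ell y_\ell \le R$, this gives~\eqref{eq:dual}.

\paragraph{Sufficiency.}
A \emph{grid} is a sequence of nonempty finite sets $S_1, \dots, S_T \subset \reals^n_{++}$ in which each $S_t$, $t < T$, lies in the interior of the convex hull of $S_{t+1}$. We show here that~\eqref{eq:direct} can be solved on the profiles $\Omega = (S_1 \times \dots \times S_T)^k$ of any grid. Appendix~\ref{app:grids} passes from grids to all profiles.

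Give $\Omega$ the uniform probability and let $\cF_t$ be generated by the first $t$ dates. Suppose that~\eqref{eq:direct} has no solution on $\Omega$. By Farkas' lemma, there are weights $u_i(\omega) \ge 0$ and $v_{\ell i}(\omega) \ge 0$ for its two families of inequalities such that the supremum of the weighted slack, over all allocations and positions, is negative. The positions are unconstrained, so their coefficients must vanish:
\begin{equation}\label{eq:mart}
\E[u_i (p^i_{t+1} - p^i_t) \mid \cF_t] = 0.
\end{equation}
What remains is
\begin{equation}\label{eq:farkas}
\E \max_{(x,y) \in \cA} \Big(\sum_i u_i \bar p^i_T \cdot x_i + \sum_{\ell, i} v_{\ell i} \bar p^i_T \cdot y_\ell\Big)
< \E\Big[\sum_i u_i f_i(p^i) + \sum_{\ell, i} v_{\ell i} g_\ell(p^i)\Big].
\end{equation}

We may assume that $u_i > 0$. Indeed, every point of $S_t$ is an average of all the points of $S_{t+1}$ with positive weights. Start the $k$ paths uniformly on $S_1$ and move them independently with these weights. This gives a probability $u^\circ > 0$ on $\Omega$ under which every $p^i$ is a martingale. Adding a small multiple of $u^\circ$ to each $u_i$ preserves~\eqref{eq:mart} and the strict inequality~\eqref{eq:farkas}.

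Now set $Z^i_t = \E[u_i \mid \cF_t]\, \bar p^i_t$ and $\lambda_{\ell i} = v_{\ell i}/u_i$. By~\eqref{eq:mart}, $Z^i$ is a model, and its price path is $p^i$. Let $Y_T$ be the coordinatewise maximum of the vectors $Z^i_T$ and $\sum_i \lambda_{\ell i} Z^i_T$, and let $Y_t = \E[Y_T \mid \cF_t]$. The maximum in~\eqref{eq:farkas} gives each asset to whoever weights it most, so it equals $R \cdot Y_T + \sum_i b_i \cdot (Y_T - Z^i_T)$. Then~\eqref{eq:farkas} contradicts~\eqref{eq:dual}.

\subsection{Monotonic payoffs}
We say that a payoff $f$ is \emph{martingale monotonic} if
\[
\E \hat f(Z) \le \E \hat f(Y)
\]
for all models $Z \le Y$. When $T = 1$, this means that the 1-homogeneous function $\hat f$ is nondecreasing. When also $n = 1$, it means that $f(p)$ is nondecreasing and $f(p)/p$ is nonincreasing; in other words, the payoff is monotonic whichever asset is taken as the num\'eraire. Both $\min\{p, 1\}$ and $\max\{p, 1\}$ are examples.

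\paragraph{Required collateral.}
Let $\cG$ be a nonempty finite family of payoffs. A bundle $b \ge 0$ \emph{covers} $\cG$ if
\begin{equation}\label{eq:cover}
\E \max_{g \in \cG} \big(\hat g(Z) - \hat g(Y)\big) \le b \cdot \E[Y_T - Z_T]
\end{equation}
for all models $Z \le Y$. Let $\kappa_j(\cG) \in [0, \infty]$ be the least $b_j \ge 0$ for which this holds whenever $Z$ and $Y$ differ only in coordinate $j$, with $\kappa_j(\cG) = \infty$ if there is none. Then $b$ covers $\cG$ if, and only if, $b \ge \kappa(\cG)$. For the `if' direction, change $Z$ into $Y$ one coordinate at a time. Every intermediate process is a model, and the maximum of a sum is at most the sum of the maxima.

For a single payoff we write $\kappa(f)$. By definition, $b$ covers $\{f\}$ exactly when the payoff $f(p) + b \cdot \bar p_T$ is martingale monotonic.

\paragraph{Replication theorem.}
\emph{Suppose that there are no holders, that $R = 0$, and that $f_1 + \dots + f_k = 0$. The payoffs can be replicated with collateral $b_1, \dots, b_k$ if, and only if, $f_i(p) + b_i \cdot \bar p_T$ is martingale monotonic for every $i$. Equivalently,}
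\[
b_i \ge \kappa(f_i), \quad i = 1, \dots, k.
\]

\paragraph{Proof.}
Given models $Z \le Y$, assign $Z$ to agent $i$ and $Y$ to all of the others. Their payoffs sum to $-f_i$, so~\eqref{eq:dual} becomes
\[
\E \hat f_i(Z) - \E \hat f_i(Y) \le b_i \cdot \E[Y_T - Z_T].
\]
This says that $b_i$ covers $\{f_i\}$. Conversely, suppose that this inequality holds for all $i$ and all $Z \le Y$. Apply it with $Z = Z^i$ and add over $i$. Since $\sum_i \hat f_i(Y) = 0$, the result is~\eqref{eq:dual}.

\paragraph{Discussion.}
No value is paid to outside arbitrageurs, and an agent needs no more collateral against many colluding counterparties than against one. When $T = 1$ the contract is easy to run. It collects the reports $p^i$ and solves the linear feasibility problem
\[
\bar p^i \cdot x_i \ge f_i(p^i), \qquad x_i \ge -b_i, \qquad \textstyle\sum_i x_i \le 0.
\]
The theorem says that this problem has a solution however much the reports disagree.

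\subsection{Replication costs}
We now compute $\kappa$. Call the family $\cG$ \emph{regular} if its payoffs are locally Lipschitz, and are continuously differentiable on an open set $U$ of paths whose complement has measure zero. For $p \in U$, the \emph{delta} of $g$ at date $t$ is the bundle
\[
d^g_t(p) = \big(\mathbf{1}_{\{t = T\}}\, g(p) - p_t \cdot \nabla_t g(p),\;\; \nabla_t g(p)\big) \in \reals^{n+1},
\]
where $\nabla_t$ is the gradient in $p_t$. A \emph{continuation} of $p$ from date $t$ is a random path $M$ with finitely many values, all in $U$, such that $M_s = p_s$ for $s \le t$ and $(M_t, \dots, M_T)$ is a martingale. The only continuation from date $T$ is $p$ itself.

\paragraph{Collateral formula.}
\emph{If $\cG$ is regular, then, for every asset $j = 0, \dots, n$,
\begin{equation}\label{eq:formula}
\kappa_j(\cG) = \bigg(\sup\; \sum_{t=1}^T \E \max_{g \in \cG} \big({-d^g_{t,j}(M^t)}\big)\bigg)_+,
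\end{equation}
where the supremum is over paths $p \in U$ and continuations $M^t$ of $p$ from each date $t$.}

\medskip
The continuations are chosen separately. So, along a fixed path, the $t$th term is the highest price that any martingale assigns, at date $t$, to the negative of that date's delta.

\paragraph{A derivative.}
Fix a space and a choice of payoff $g_\omega \in \cG$ for each outcome $\omega$. A model $Z$ is determined by its terminal value $\zeta = Z_T$, which can be any positive random vector. Let $\Phi(\zeta) = \E \hat g_\omega(Z)$. The maximum in~\eqref{eq:cover} is attained by some choice of the $g_\omega$. Hence a finite $c \ge 0$ satisfies $c \ge \kappa_j(\cG)$ exactly when, for all spaces and choices, $\Phi(\zeta) + c \E \zeta_j$ is nondecreasing in each variable $\zeta_j(\omega)$.

Call $\zeta$ \emph{good} if $P(Z)(\omega) \in U$ for every $\omega$. The gradient of $\hat g(z)$ in $z_t$ is $(z_{T,0}/z_{t,0})\, d_t^g(P(z))$, and $Z_t = \E[\zeta \mid \cF_t]$. Since conditional expectation is self-adjoint, the chain rule gives, at any good $\zeta$,
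\begin{equation}\label{eq:derivative}
\frac{1}{\Pr(\omega)} \frac{\partial \Phi}{\partial \zeta_j(\omega)} = \sum_{t=1}^T \E_Q\big[\Delta_t \mid \cF_t\big](\omega).
\end{equation}
Here $\Delta_t(\omega) = d^{g_\omega}_{t,j}(P(Z)(\omega))$, and $Q$ is the measure with density proportional to $Z_{T,0}$.

\paragraph{Upper bound.}
Let $c$ be the right side of~\eqref{eq:formula} and suppose it is finite. Let $\zeta$ be good. Under $Q$, the law of $P(Z)$ given the $\cF_t$-atom of $\omega$ is a continuation of $P(Z)(\omega)$ from date $t$. So~\eqref{eq:derivative} is at least $-c$.

We may assume that every atom of $\cF_t$, $t < T$, splits in $\cF_{t+1}$, since revealing an extra independent coin at each date preserves all models and their values. The atoms containing $\omega$ are then strictly nested, so the linear map $\zeta \mapsto (Z_1(\omega), \dots, Z_T(\omega))$ is onto. The map $P$ is a submersion, and it follows that almost every $\zeta$ is good. The locally Lipschitz function $\Phi(\zeta) + c \E \zeta_j$ thus has a nonnegative derivative in $\zeta_j(\omega)$ almost everywhere. It is nondecreasing along almost every line in that direction and, by continuity, along all of them. Hence $\kappa_j(\cG) \le c$.

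\paragraph{Lower bound.}
Suppose that $\kappa_j(\cG)$ is finite. Fix $p \in U$, continuations $M^t$, and a small $\delta > 0$. We build a single price martingale $P$ that contains all of the continuations. It starts at $p_1$. If it has followed $p$ through date $t < T$, then with probability $\delta$ it moves on to $p_{t+1}$. Otherwise it branches off, and at all later dates $s$ it takes the value
\[
M^t_s + \frac{\delta}{1-\delta}(p_t - p_{t+1}).
\]
The shift makes the conditional mean of the next price equal to $p_t$. The filtration records the prices and the time of branching. Take $\zeta = \bar P_T$, so that $P(Z) = P$ and $Q = \Pr$. Since $U$ is open, $\zeta$ is good for small $\delta$.

On the branch leaving after date $t$, let $g_\omega$ maximize $-d^g_{t,j}(M^t)$. On the outcome $\omega^\star$ that never branches, let it maximize $-d^g_{T,j}(p)$. By~\eqref{eq:derivative},
\[
\sum_{t=1}^T \E[-\Delta_t \mid \cF_t](\omega^\star) \le \kappa_j(\cG).
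\]
Given that the price has followed $p$ through date $t < T$, it branches next with probability $1 - \delta$. The deltas are continuous on $U$, so they stay bounded as $\delta \downarrow 0$, and the $t$th term tends to $\E \max_g (-d^g_{t,j}(M^t))$. This proves~\eqref{eq:formula}.

\subsection{Tokens}\label{sec:tokens}
We now divide the reserves among holders, whose payoffs satisfy
\begin{equation}\label{eq:division}
g_\ell \ge 0, \qquad \sum_{\ell=1}^m g_\ell(p) = R \cdot \bar p_T.
\end{equation}
Since holders neither act nor hedge, each claim can be issued as a fungible token and redeemed pro rata. The agents serve only as \emph{reporters}. We set $f_i = 0$, so that an honest reporter never loses money, and we call $b_i$ her \emph{bond}.

Let $\cG$ be the family of sums $\sum_{\ell \in S} g_\ell$ over all subsets $S \subseteq \{1, \dots, m\}$. The maximum in~\eqref{eq:cover} is then $\sum_\ell (\hat g_\ell(Z) - \hat g_\ell(Y))_+$, and, for regular payoffs, the one in~\eqref{eq:formula} is $\sum_\ell (-d^{g_\ell}_{t,j})_+$.

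\paragraph{Token theorem.}
\emph{For payoffs satisfying~\eqref{eq:division} and any number $k \ge 2$ of reporters, replication requires $b_i \ge \kappa(\cG)$ for every $i$. It is possible whenever $b_i \ge \kappa(\cG) + R$ for every $i$.}

\paragraph{Necessary condition.}
Given $Z \le Y$, assign $Z$ to reporter $i$ and $Y$ to the others. On outcomes where $\hat g_\ell(Z) > \hat g_\ell(Y)$, let holder $\ell$ put weight one on reporter $i$. On the remaining outcomes, let her put weight one on some other reporter. Then~\eqref{eq:dual} reads
\[
\E \sum_\ell \max\{\hat g_\ell(Z), \hat g_\ell(Y)\} \le R \cdot \E Y_T + b_i \cdot \E[Y_T - Z_T].
\]
Since $\sum_\ell \hat g_\ell(Y) = R \cdot Y_T$, this says that $b_i$ covers $\cG$.

\paragraph{Sufficient condition.}
Take models and weights as in the duality theorem, and fix an outcome. Let $\mu_i \ge 1$ be the largest number with $\mu_i Z^i_T \le Y_T$. Then $\nu_{\ell i} = \lambda_{\ell i}/\mu_i$ lies in $[0,1]$. Because $\hat g_\ell \ge 0$,
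\begin{equation}\label{eq:split}
\lambda_{\ell i}\, \hat g_\ell(Z^i) \le \nu_{\ell i}\, \hat g_\ell(Y) + (\mu_i - 1)\, \hat g_\ell(Z^i) + \big(\hat g_\ell(Z^i) - \hat g_\ell(Y)\big)_+.
\end{equation}
Let $N = \max_\ell \sum_i \nu_{\ell i}$. For an $\ell$ attaining this maximum,
\[
N Y_T = \sum_i \lambda_{\ell i} Z^i_T + \sum_i \nu_{\ell i} (Y_T - \mu_i Z^i_T) \le Y_T + \sum_i (Y_T - \mu_i Z^i_T).
\]
Now add~\eqref{eq:split} over $\ell$ and $i$. By~\eqref{eq:division}, the first two terms on the right contribute at most
\[
R \cdot \Big(N Y_T + \sum_i (\mu_i - 1) Z^i_T\Big) \le R \cdot Y_T + \sum_i R \cdot (Y_T - Z^i_T).
\]
By~\eqref{eq:cover}, the expected contribution of the last term is at most $\sum_i \kappa(\cG) \cdot \E[Y_T - Z^i_T]$. Together these give~\eqref{eq:dual}.

\section{Examples}\label{sec:examples}
We apply the results to some standard derivatives. A buyer has payoff $f$ and a seller has payoff $-f$, and the strike is $K > 0$. Until~\S\ref{sec:lipschitz} there is one risky asset, and bundles are written as (num\'eraire, risky asset).

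\subsection{Cash-or-nothing call}
Let $f(p) = 1$ if $p_T > K$, and $f(p) = 0$ otherwise. In~\eqref{eq:dual}, give the seller the constant model $(1, K)$ and the buyer the constant model $Y = (1, K + \delta)$. If the seller posts $b$, this gives
\[
1 \le R \cdot (1, K + \delta) + b \cdot (0, \delta).
\]
Letting $\delta \downarrow 0$, we find that $R \cdot (1, K) \ge 1$. So no amount of collateral replicates this payoff, which is the first example of~\cite{monotonic}, for both sides. The contract would need a subsidy worth the entire payment.

\subsection{Capped call}
For a regular payoff of the final price alone,~\eqref{eq:formula} reduces to
\[
\kappa(f) = \Big(\sup_p\, (p f'(p) - f(p))_+,\;\; \sup_p\, (-f'(p))_+\Big).
\]
For the capped call $f(p) = \min\{(p - K)_+, L\}$, with $L > 0$, this gives $\kappa(f) = (K, 0)$ and $\kappa(-f) = (L, 1)$. If instead we issue tokens paying $f$ and $L - f$ out of the reserves $R = (L, 0)$, then $\kappa(\cG) = (K, 1)$. Each reporter needs a bond of at least $(K, 1)$, and $(K + L, 1)$ is enough.

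\subsection{Asian call}
The Asian call pays $f(p) = (A - K)_+$, where $A = (p_1 + \dots + p_T)/T$. Although it depends on every price along the path, it needs only the collateral of an ordinary physically settled call:
\[
\kappa(f) = (K, 0), \qquad \kappa(-f) = (0, 1).
\]
These amounts are necessary because, on constant models, $f$ is an ordinary call. The following contract attains them.

\paragraph{Contract.}
At each date $t$, the seller names an amount $K_t \ge 0$, subject to $K_1 + \dots + K_t \le K$, with $K_t = 0$ if she is silent. The buyer may then buy $1/T$ units of the risky asset from her for $K_t$.

An honest buyer buys whenever $K_t \le p_t/T$ and sells in the external market, earning
\[
\sum_t (p_t/T - K_t)_+ \ge (A - K)_+.
\]
An honest seller names $K_t = \min\{p_t/T,\; K - K_1 - \dots - K_{t-1}\}$ and buys back whatever she sells. She loses at most
\[
\sum_t (p_t/T - K_t) = A - \min\{A, K\} = (A - K)_+.
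\]
Splitting the strike in advance is a known way to bound the price of an Asian call~\cite{simon}. Letting the seller split it as prices arrive makes the bound exact.

\subsection{Arbitrageur earnings}
It is observed in~\cite{monotonic} that the right to arbitrage a CFMM resembles a variance swap. Take a CFMM with continuous, bounded reserves $r(p) = (r_0(p), r_1(p))$ and portfolio value $V(p) = r_0(p) + p r_1(p)$, so that $V' = r_1$. Over $T \ge 2$ dates, the arbitrageur earns
\[
W(p) = V(p_1) - V(p_T) + \sum_{t=1}^{T-1} r_1(p_t)(p_{t+1} - p_t).
\]
The sum is a hedging gain, which has value zero in every model and so does not affect $\kappa(\pm W)$. The deltas of $V(p_1) - V(p_T)$ are known at their dates and add up to $r(p_1) - r(p_T)$. Therefore, coordinatewise,
\[
\kappa(W) = \kappa(-W) = \sup_p r(p) - \inf_p r(p),
\]
whatever the number of dates. For the logarithmic payoff on an interval $[\alpha, \beta] \subset \reals_{++}$, each side of this swap posts $(\log(\beta/\alpha),\; 1/\alpha - 1/\beta)$.

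\subsection{Lookback call}
Let $f(p) = (\max_t p_t - K)_+$, and let $U$ be the set of paths for which $K, p_1, \dots, p_T$ are distinct. The risky part of the delta at date $t$ is one if $p_t$ is the largest of these numbers, and zero otherwise. So each term of~\eqref{eq:formula} for $\kappa_1(-f)$ is at most one.

Now take an increasing path above $K$. From any date, a continuation can fall slightly at every step with probability arbitrarily close to one, and generic step sizes keep it in $U$. Every term can thus be made close to one, and
\[
\kappa_1(-f) = T.
\]
The seller needs a separate unit of the risky asset for each date, even though a uniform rise in prices moves the payoff by at most the same amount.

\subsection{Lipschitz payoffs}\label{sec:lipschitz}
For bounded payoffs, a small surplus removes this growth in $T$. We return to $n$ risky assets. Suppose that $f$ takes values in $[0,1]$ and that, for some cap $\beta > 0$,
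\begin{equation}\label{eq:lipschitz}
|f(p) - f(q)| \le \max_{t, j}\, \big|\min\{p_{t,j}, \beta\} - \min\{q_{t,j}, \beta\}\big|.
\end{equation}
We issue two tokens, paying $g_1 = f$ and $g_2 = 1 - f$, against reserves of $1 + \eps$ units of num\'eraire, where $0 < \eps < 1$. Define
\[
\theta = T(1 - \eps^{1/T}) \le \min\{T, \log(1/\eps)\}.
\]

\paragraph{Trade-off theorem.}
\emph{For every such $f$ and any $k \ge 2$ reporters, the two tokens can be replicated with the bonds $b_i = \theta\,(\beta, 1, \dots, 1)$. For the capped lookback
\[
f(p) = \min\Big\{1, \big(\max_{t,j} p_{t,j} - K\big)_+\Big\},
\]
which satisfies~\eqref{eq:lipschitz} with $\beta = K + 1$, every replicating contract needs at least $\theta$ units of every risky asset from every reporter.}

\paragraph{Contract.}
At date $t$, each reporter quotes a vector $q^i_t \in (0, \beta]^n$, with a fixed default if she is silent. Let $s_t$ be the largest difference between two quotes for the same asset. Starting from $s^\star_0 = \eps$, set
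\[
s^\star_t = \max\{s^\star_{t-1}, \min\{s_t, 1\}\}, \qquad a_t = 1 - s^\star_{t-1}/s^\star_t.
\]
The contract picks an asset attaining $s_t$. It buys $a_t$ units from the reporter with the lowest quote and sells them to the reporter with the highest, each at her own quote. At the end, it pays the two tokens $\max_i f(q^i)$ and $1 - \min_i f(q^i)$ in num\'eraire. (The trade sizes are a form of the threat-based rule for one-way trading~\cite{elyaniv}.)

The trade at date $t$ earns $a_t s_t \ge s^\star_t - s^\star_{t-1}$, because $s_t \ge s^\star_t$ whenever $a_t > 0$. The contract thus ends with at least $1 + s^\star_T$ units of num\'eraire. By~\eqref{eq:lipschitz} it owes at most $1 + \min\{1, \max_t s_t\} \le 1 + s^\star_T$, so it is solvent.

Next, $\prod_t (1 - a_t) = \eps/s^\star_T \ge \eps$. The inequality of arithmetic and geometric means gives $\sum_t a_t \le \theta$, so the bonds cover all of the trades.

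Finally, an honest reporter quotes $\min\{p_{t,j}, \beta\}$ and offsets each trade in the external market. When she buys, she pays at most the market price. When she sells, her quote is below $\beta$ and therefore equals the market price. She never loses. Her quotes satisfy $f(q^i) = f(p)$ by~\eqref{eq:lipschitz}, so both tokens are paid in full.

\paragraph{Lower bound.}
We use the extremal martingale from the prophet inequality of Hill and Kertz~\cite{hill}. Let $\rho = \eps^{1/T}$ and $D_1 = \rho^{T-1}$. Let $D_{t+1} = D_t/\rho$ with probability $\rho$, and $D_{t+1} = 0$ otherwise. Then $D$ is a martingale in $[0,1]$ that reaches $\rho^{T-t}$ with probability $\rho^{t-1}$, so
\[
\E \max_t D_t = \rho^{T-1}\big(1 + (T-1)(1 - \rho)\big).
\]
Fix a reporter $i$ and a risky asset $j$. Give this reporter the constant model $Z = (1, K, \dots, K)$. Give the others the model $Y$ obtained by adding $D$ to coordinate $j$ of $Z$. Let the second token put weight one on reporter $i$, and the first on some other reporter. Since $f(P(Z)) = 0$ and $f(P(Y)) = \max_t D_t$, inequality~\eqref{eq:dual} gives
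\[
\E \max_t D_t + 1 \le 1 + \rho^T + b_{i,j}\, \rho^{T-1}.
\]
This rearranges to $b_{i,j} \ge T(1 - \rho) = \theta$. We do not claim that the num\'eraire part of the bond is optimal.

\section{Further discussion}\label{sec:discussion}
We collect some consequences of the results and explain what the assumptions contribute.

\paragraph{Incentives.}
Honesty needs no outside reward in the setting of the replication theorem. Suppose that the agents are risk neutral and prices follow a martingale with finitely many values. Each agent can secure $\E f_i$, these amounts sum to zero, and total expected wealth is at most zero. So every equilibrium pays each agent exactly $\E f_i$, and no coalition increases its total by deviating from honest play.

\paragraph{Randomization.}
Random contracts and strategies do not reduce the collateral, even if~\eqref{eq:guarantee} is required only in expectation over their coins. Provided that the positions are integrable, averaging the allocation and the positions over the coins gives a solution of~\eqref{eq:direct}.

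\paragraph{Honest majorities.}
If a strict majority of the reporters is honest, their median report is the true price and no bond is needed. Assuming that exactly half are honest does not remove the need for bonds. Merging each half into a single reporter gives a contract with $k = 2$, so, in the setting of~\S\ref{sec:tokens}, the bonds of every half must sum to at least $\kappa(\cG)$.

\paragraph{Hedging.}
Path dependence requires access to the external market. Suppose that a buyer and a seller cannot hedge and that $R = 0$. Applying~\eqref{eq:direct} to two paths with $p_T = q_T$ gives $f(p) - f(q) \le \bar p_T \cdot (x_1 + x_2) \le 0$. By symmetry, $f$ depends only on the final price.

\paragraph{Limits of the model.}
We assume that an honest agent's messages are never censored, and that she can trade at the price of date $t$ after seeing that date's messages. Also, collateral here bounds an agent's cumulative net payments in each asset. This is the relevant quantity for a contract that is funded once and makes no margin calls. If agents may top up their deposits, the lower bounds still apply to their cumulative net payments, but not to the capital locked at any one time.

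\section{Conclusion}
With finitely many dates and frictionless hedging, the zero-sum agreements that can be securely replicated without an oracle are exactly those whose collateralized payoffs are martingale monotonic. For regular payoffs, the least collateral is given by~\eqref{eq:formula}, and the same formula gives the bonds for passive tokens up to one copy of the reserves. It would be useful to know how these quantities change under transaction costs or delayed hedging, and which other payoffs have optimal contracts as simple as the one for the Asian call.

\appendix

\section{From grids to all paths}\label{app:grids}
We show that, if~\eqref{eq:direct} has a solution on the profiles of every grid, then it has a solution on all profiles.

\paragraph{Compactness on one grid.}
The set of solutions on a fixed grid is closed, and the allocations lie in the compact set $\cA$, so we need only bound the positions. Since $\Omega$ is finite,~\eqref{eq:direct} bounds the gain
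\[
G^i = \sum_{t=1}^{T-1} h^i_t \cdot (p^i_{t+1} - p^i_t)
\]
from below, uniformly over solutions. This gain has mean zero under the strictly positive martingale measure $u^\circ$, so it is also uniformly bounded from above. Its partial sums are its conditional expectations under $u^\circ$, so each term $h^i_t \cdot (p^i_{t+1} - p^i_t)$ is uniformly bounded. Given the first $t$ dates, $p^i_{t+1}$ can be any point of $S_{t+1}$, and the differences $p^i_{t+1} - p^i_t$ span $\reals^n$. Hence $h^i_t$ is uniformly bounded, and the set of solutions is compact.

\paragraph{Passing to the limit.}
The datewise union of two grids is a grid, so the grids are directed by inclusion. A solution on a larger grid restricts to a solution on a smaller one, and this restriction is continuous. The solution sets thus form an inverse system of nonempty compact Hausdorff spaces. By Tychonoff's theorem, such a system has a nonempty inverse limit. In other words, we can choose one solution for each grid so that the choices agree wherever they overlap.

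Every finite set of paths lies in some grid. To build one, let $S_t$ consist of their prices at date $t$ and then, for $t = 1, \dots, T-1$ in turn, add to $S_{t+1}$ the vertices of a box in $\reals^n_{++}$ whose interior contains $S_t$. The chosen solutions therefore define $x$, $y$, and $h$ at every profile, and they satisfy~\eqref{eq:direct}. Two profiles that agree through date $t$ lie in a common grid, so they have the same positions $h^i_t$. This completes the proof of the duality theorem.

\end{document}
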